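# Cost-preserving single source unsplittable flows with a sublinear error on every edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skutella proved that a single source flow $f$ in a directed graph with non-negative edge costs can be made unsplittable, without raising its cost, so that every edge $e$ carries less than $2f(e)+d_{\max}$. Here $d_{\max}$ is the largest demand. Kumar and Swamy recently obtained the bound $f(e)+O(\log k)\,d_{\max}$ for $k$ commodities. We lower the multiplier to 1 with an error that does not depend on the size of the instance. A deterministic polynomial time algorithm finds an unsplittable flow of no greater cost in which every edge $e$ carries at most
$$f(e)+O\Big(\sqrt{f(e)\,d_{\max}}\;\log^4\big(2+f(e)/d_{\max}\big)+d_{\max}\Big).$$
This is one end of a trade-off that also gives, at no greater cost, the bound $(1+\varepsilon)f(e)+O(\log\frac1\varepsilon)\,d_{\max}$ for $0<\varepsilon\le\frac12$, and that contains the upper bound of Kumar and Swamy. Our constants are large, and we do not improve the ratio 3 for congestion when demands are comparable to capacities.

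**Key words.** approximation algorithm – network flow – unsplittable flow – rounding – discrepancy

## 1. Introduction

**Problem definition, notation, and basics.** Let $G=(V,E)$ be a directed graph with a source $s$ and edge costs $c\ge 0$. Commodity $i\in\{1,\dots,k\}$ has a sink $t_i\ne s$ and a demand $d_i>0$, and $d_{\max}$ is the largest demand. All data are rational.

A *flow* is a function $g:E\to\mathbb R_{\ge0}$ whose net inflow at every vertex $v\neq s$ is non-negative. We call this net inflow the demand of $g$ at $v$. The cost of $g$ is $c(g)=\sum_e c(e)g(e)$. A flow *satisfies all demands* if its demand at each $v\ne s$ is $\sum_{i:t_i=v}d_i$. An *unsplittable flow* consists of one $s$-$t_i$-path $P_i$ per commodity. We identify paths with their incidence vectors, so its load is $y=\sum_i d_iP_i$.

Inequalities between such vectors are meant edge by edge. Logarithms are binary, all hidden constants are absolute, and
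$$\psi(x):=\sqrt x\,\log^4(2+x).$$
The function $\psi$ is increasing. Since $2+\lambda x\le\lambda(2+x)$ for $\lambda\ge1$, we have
$$\psi(\lambda x)\le\sqrt\lambda\,(1+\log\lambda)^4\,\psi(x)\qquad(\lambda\ge1).\tag{1}$$

We use the integrality of network flows in the following form (see [1]).

**Theorem 1.** *Let $a>0$, and let $g$ be a flow whose demands are multiples of $a$. For edge costs of any sign, one can compute in polynomial time a flow $g'$ with the same demands and with $c(g')\le c(g)$, such that every $g'(e)$ is $g(e)$ rounded up or down to a multiple of $a$.*

We call this operation *rounding $g$ to multiples of $a$*. If $G$ is acyclic, then $g'/a$ decomposes into paths that start at $s$.

**Known results.** The problem goes back to Kleinberg [7]. Given a flow $f$ satisfying all demands, Dinitz, Garg, and Goemans [4] find an unsplittable flow $y\le f+d_{\max}$, with no control of the cost. Building on Kolliopoulos and Stein [8], Skutella [13, Theorem 3] achieves $c(y)\le c(f)$ together with $y<2f+d_{\max}$. This yields a 3-approximation for congestion under a hard budget when no demand exceeds any capacity.

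Skutella also lowers the multiplier to $\sqrt2$ by treating two classes of demands separately, at the price of a larger additive term [13, Theorem 4]. With $r$ classes the same argument gives $2^{1/r}f+O(r)\,d_{\max}$.

Goemans conjectured that $y\le f+d_{\max}$ and $c(y)\le c(f)$ can be achieved together. Rybin refuted this in 2026 (see [5]), and Bérczi et al. [3] refuted a two-sided variant due to Morell and Skutella [12]. At no greater cost, an additive error $O(d_{\max})$ is attainable for demands that divide one another [13], in series-parallel digraphs [10], and in planar digraphs [15]. In acyclic graphs, a two-sided bound without costs implies a cost-preserving bound with twice the error [14].

The closest work on general instances is by Kumar and Swamy [9]. They obtain error $O(\log\frac1\varepsilon)\,d_{\max}$ at cost $(1+\varepsilon)c(f)$. In acyclic graphs they also obtain two-sided error $O(\log k)\,d_{\max}$ at cost at most $c(f)$, and they report an independent proof of the $O(\log k)$ error bound by Garg et al.

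Thus, to our knowledge, every earlier cost-preserving bound for general instances has either a multiplier that is a fixed constant above 1 or an additive term that grows with the instance.

| | cost at most | upper bound on $y(e)$ |
|---|---|---|
| [4] | — | $f(e)+d_{\max}$ |
| [13] | $c(f)$ | $2f(e)+d_{\max}$ |
| method of [13] | $c(f)$ | $(1+\varepsilon)f(e)+O(1/\varepsilon)\,d_{\max}$ |
| [9] | $(1+\varepsilon)c(f)$ | $f(e)+O(\log\frac1\varepsilon)\,d_{\max}$ |
| [9] | $c(f)$ | $f(e)+O(\log k)\,d_{\max}$ |
| this paper | $c(f)$ | $f(e)+O\big(1+\psi(f(e)/d_{\max})\big)\,d_{\max}$ |
| this paper | $c(f)$ | $(1+\varepsilon)f(e)+O(\log\frac1\varepsilon)\,d_{\max}$ |

**Table 1.** Rounding guarantees for arbitrary directed graphs and demands.

**Contribution of this paper.** Our main result is the following.

**Theorem 2.** *There are an absolute constant $C$ and a deterministic polynomial time algorithm with the following property. Given a directed graph with non-negative costs, a flow $f$ satisfying all demands, and an integer $q\ge0$, the algorithm finds an unsplittable flow $y$ with $c(y)\le c(f)$ and*
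$$y(e)\le f(e)+C\,d_{\max}\Big(1+q+\psi\Big(\frac{f(e)}{2^q\,d_{\max}}\Big)\Big)\qquad\text{for all }e\in E.$$

**Corollary 1.** *In the same setting, each of the following bounds can be achieved on all edges by an unsplittable flow of cost at most $c(f)$.*

*a) $y(e)\le f(e)+O\big(\sqrt{f(e)d_{\max}}\,\log^4(2+f(e)/d_{\max})+d_{\max}\big)$.*

*b) $y(e)\le(1+\varepsilon)f(e)+O(\log\frac1\varepsilon)\,d_{\max}$, for any given $0<\varepsilon\le\frac12$.*

*c) $y(e)\le f(e)+O(\log(2+\kappa))\,d_{\max}$, where $\kappa=\min\{k,\ \max_{e'} f(e')/d_{\max}\}$.*

Part a) is the heart of the paper. It replaces the multiplier 2 by $1+o(1)$ as $f(e)/d_{\max}$ grows, while edges with little flow keep a load of $O(d_{\max})$. It does not follow by optimizing $r$ in the bound $2^{1/r}f+O(r)\,d_{\max}$, because $r$ is a single choice for the whole network. Heavily loaded edges need a large $r$, but then a lightly loaded edge may receive one commodity from each of the $r$ classes. Part c) contains the upper bound of [9], though not its lower bound.

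To serve all edges at once, we refine the classes step by step. Each class owns a set of paths, called lanes, and each lane has room for one commodity. When a class is refined, its lanes are shared out among the subclasses, and some are discarded. The number of lanes on an edge never grows. Consequently, the analysis of an edge may stop at the level of refinement that suits it, and later levels cannot harm it. A discrepancy argument finally assigns the commodities to lanes.

We borrow several ingredients. Demand classes come from [8, 13]. Reserving one path of thickness $\frac12$ per commodity (Lemma 3 and the first step of Lemma 6) comes from [9]. Lemma 2 is a variant of the iterated rounding of Beck and Fiala [2] and Karp et al. [6], which we apply to conditional expectations. Bundling demand along a tree is a familiar device in network design.

**Organization of the paper.** Section 2 proves the case $q=0$ for demands of similar size. Section 3 derives Theorem 2 and Corollary 1. Section 4 treats congestion, and Section 5 lists what remains open.

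## 2. The basic algorithm

Throughout this section, $G$ is acyclic, all demands lie in $(\frac34,1]$, and $f$ satisfies all demands. Costs may have any sign.

**Three tools.** The first tool collects paths that meet into groups.

**Lemma 1.** *Given a family of paths starting at $s$ and an integer $K\ge1$, one can form disjoint groups of exactly $K$ paths with the following property. The paths of a group have a common vertex other than $s$, its* hub. *Cut each grouped path at its hub into a* head, *which starts at $s$, and a* tail. *An ungrouped path is its own tail and has an empty head. Then every edge lies in fewer than $K$ tails.*

*Proof.* Scan the vertices $v\ne s$ in reverse topological order. As long as $K$ ungrouped paths contain $v$, make them a group with hub $v$. A path whose tail contains an edge entering $v$ is still ungrouped after $v$ has been scanned, and there are fewer than $K$ such paths. □

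**Lemma 2.** *Consider finitely many* decisions. *Each outcome $\omega$ of decision $t$ has a probability $p_{t\omega}>0$, a vector $v_{t\omega}$ with $\|v_{t\omega}\|_1\le\Delta$, and a number $\gamma_{t\omega}$. Suppose that $\sum_\omega p_{t\omega}v_{t\omega}=0$ and $\sum_\omega p_{t\omega}\gamma_{t\omega}=0$ for all $t$. Then one can select in polynomial time one outcome per decision such that the selected vectors have a sum of maximum norm at most $2\Delta$, and the selected numbers have a non-positive sum.*

*Proof.* We maintain a probability distribution $z_t$ for every decision, initially $p_t$, and a set of active coordinates, initially all of them. The constraints are $z\ge0$, $\sum_\omega z_{t\omega}=1$ for all $t$, and $\sum z_{t\omega}v_{t\omega}=0$ in the active coordinates. Variables that reach 0 or 1 are frozen.

Move to a vertex of this polytope that minimizes $\sum z_{t\omega}\gamma_{t\omega}$. Let $F$ be the set of fractional variables, and suppose that $F\neq\emptyset$. A decision with a fractional variable has at least two of them, so at most $|F|/2$ of the normalizing equations involve $F$. As we are at a vertex, at least $|F|/2$ coordinates are active.

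The vectors belonging to $F$ have total $\ell_1$-norm at most $\Delta|F|$. Hence, in some active coordinate, their absolute values sum to at most $2\Delta$. Deactivate this coordinate and repeat. Its value can change by at most $2\Delta$ afterwards, and the objective never increases. □

**Lemma 3.** *One can compute $s$-$t_i$-paths $Q_i$ and a flow $f^1$ satisfying all demands such that*
$$c(f^1)\le c(f),\qquad \tfrac12\sum_iQ_i\le f^1\le f+\tfrac12,\qquad \sum_iQ_i\ge f-1 .$$

*Proof.* Decompose $f$ by commodities and scale the part of commodity $i$ by $1/(2d_i)$. This gives a flow $g$ with $f/2\le g\le f$ that delivers $\frac12$ to each commodity. Round it to multiples of $\frac12$, obtaining $g'=\frac12\sum_iQ_i$, and put $f^1=f-g+g'$. □

**The first lanes.** We first build a fractional *plan*, in which the demand of each commodity is divisible *mass* that travels backwards from its sink to $s$.

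Apply Lemma 3. In the union of the paths $Q_i$, choose an arborescence $T$ that is rooted at $s$ and contains all sinks. Then $f^1\ge\frac12$ on $T$.

A *parcel* consists of a large piece of mass exactly $\frac14$ and a small piece of mass in $[0,\frac14)$. Each piece belongs to a single commodity. A *packet* is any collection of mass with total $\frac14$. At $t_i$, divide the mass $d_i$ into one parcel and some packets.

Now scan the vertices $v\ne s$ of $T$ from the leaves to the root. While $v$ holds two parcels, with small pieces of mass $\varphi$ and $\varphi'$, replace them by one parcel. The new parcel consists of the first large piece and of mass $(\varphi+\varphi')\bmod\frac14$ cut from the second large piece. The remaining mass is $\frac14$ or $\frac12$ and belongs to at most three commodities. It stays at $v$ as one or two packets. Finally, pass the parcel at $v$, if there is one, to the parent of $v$. Mass that reaches $s$ has finished its journey.

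Let $h(e)<\frac12$ be the mass of the parcel that crosses $e\in T$, and let $h=0$ elsewhere. Then $f^1-h\ge 0$ is a flow whose demand at $v$ is the mass of the packets at $v$. Round it to multiples of $\frac14$ and write the result as $N_0/4$. We have
$$N_0/4\le f+\tfrac34,\qquad c(h)+c(N_0)/4\le c(f).\tag{2}$$
Decompose $N_0$ into paths, one per packet, and put each packet on its path. These paths are the *lanes of level 0*.

**Building the levels.** A *type* is an interval $I=[a_I,a_I+w_I)$ obtained from $[1,2)$ by repeated halving. Its two halves are denoted by $I^-$ and $I^+$. Commodity $i$ *fits* $I$ if $1/d_i\in I$, in which case $d_i\le1/a_I$. Define
$$\sigma_I:=a_I+3w_I,\qquad m_j:=(j+2)^2,\qquad U_j:=2^{j+8}(j+1)^4 .$$
Then $1\le\sigma_I\le4$ and $\sigma_{I^\pm}<\sigma_I$. Moreover, $\sigma_IU_j$ is an integer whenever $w_I\ge2^{-j-1}$.

Every level consists of lanes, which are paths starting at $s$. We maintain the following invariant.

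> A lane of level $j$ has a type $I$ with $w_I\ge2^{-j}$. It carries mass exactly $1/\sigma_I$, all of which belongs to commodities that fit $I$.

The invariant holds at level 0 with $I=[1,2)$ and $\sigma_I=4$. Algorithm 1 produces the further levels.

**Algorithm 1.** For $j=0,1,\dots$, and for every type $I$ that occurs at level $j$, do the following.

1. *Group.* Apply Lemma 1 with $K=\sigma_Im_jU_j$ to the lanes of level $j$ and type $I$. The mass on each lane travels backwards along its tail. It thereby reaches $s$ if the lane is ungrouped, and the hub otherwise. Each group receives mass $m_jU_j$.

2. *Sort.* Suppose a group receives mass $X^-$ fitting $I^-$ and mass $X^+$ fitting $I^+$. Choose integers $0\le n^\pm\le X^\pm/U_j$ with $n^-+n^+=m_j-1$. Open $m_j$ *stations of level $j$* at the hub: $n^-$ of type $I^-$, $n^+$ of type $I^+$, and one of type $I$. Fill them greedily, in this order, so that each gets mass exactly $U_j$ from commodities that fit its type.

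3. *Split.* Let $H$ be the sum of all heads from Step 1. Round $H/m_j$ to an integral flow $H^0$. Then $H^0\le H$, because $H$ is integral. Decompose $H-H^0$ into paths, and assign $\sigma_IU_j$ of them to each station of type $I^-$ or $I^+$. This gives integral flows $H^-$ and $H^+$ with $H=H^0+H^-+H^+$.

4. *Thin.* Round $(\sigma_{I^\pm}/\sigma_I)H^\pm$ to an integral flow $\tilde H^\pm$. Then $\tilde H^\pm\le H^\pm$, because $H^\pm$ is integral and $\sigma_{I^\pm}<\sigma_I$.

5. *Continue.* Decompose $H^0$, $\tilde H^-$ and $\tilde H^+$ into paths. Each station, of type $J$ say, obtains $\sigma_JU_j$ paths that end at its hub. These are lanes of level $j+1$ and type $J$. Divide each commodity's mass at the station equally among them.

The integers in Step 2 exist because $\lfloor X^-/U_j\rfloor+\lfloor X^+/U_j\rfloor\ge m_j-1$. The flows rounded in Steps 3 and 4 have integral demands, namely $\sigma_JU_j$ for each station of the relevant type $J$. Step 5 restores the invariant. The total mass is at most $k$, so no group is formed once $2^j\ge k$, and all mass eventually reaches $s$.

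Let $N_{j,I}$ be the sum of the lanes of level $j$ and type $I$, and put
$$A_j:=\sum_I\frac{N_{j,I}}{\sigma_I},\qquad M_j:=\sum_I\frac{N_{j,I}}{a_I},\qquad \Phi_j:=\sum_Iw_IN_{j,I}.$$
Thus $A_j$ is the planned load of level $j$, and $M_j$ bounds its load if every lane holds one commodity that fits its type. Define $\bar A_j$ and $\bar M_j$ in the same way, with the tails in place of the whole lanes. Note that $A_0=N_0/4$ and $\Phi_0=N_0$.

**Lemma 4.** *For all $j\ge0$:*

*a) $c(\bar A_j)+c(A_{j+1})\le c(A_j)$;*

*b) $\bar A_j+A_{j+1}\le A_j+2^{j+2}$;*

*c) $\bar M_j+M_{j+1}\le M_j$;*

*d) $\Phi_j\le2^{1-j}\Phi_0+2j$.*

*Proof.* Fix a type $I$ of level $j$. Its heads contribute $H/\sigma_I$ to $A_j$, and Step 3 only partitions them. Step 4 replaces $H^\pm/\sigma_I$ by $\tilde H^\pm/\sigma_{I^\pm}$. This does not raise the cost, and it raises the value on an edge by at most 1 for each of the two signs. As level $j$ has fewer than $2^{j+1}$ types, a) and b) follow.

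Part c) holds because $\tilde H^\pm\le H^\pm$ and $a_{I^\pm}\ge a_I$.

For d), the lanes produced from type $I$ contribute to $\Phi_{j+1}$ at most
$$w_IH^0+\frac{w_I}2(H-H^0)\le\frac{w_I}2\Big(1+\frac1{m_j}\Big)N_{j,I}+\frac{w_I}2 .$$
The widths of all types with $w_I\ge2^{-j}$ sum to $j+1$. Hence $\Phi_{j+1}\le\frac12(1+\frac1{m_j})\Phi_j+\frac{j+1}2$. Since $\prod_{j\ge0}(1+1/m_j)<2$, unrolling this recursion gives d). □

**Choosing the paths.** The plan defines a random walk for each commodity $i$. The commodity first picks a level-0 lane, or the route to $s$ within $T$, in proportion to the mass of $i$ that goes there. At a group it picks a station in proportion to the mass of $i$ sent to that station. At a station it picks a lane uniformly at random.

The part of $T$ and the tails that it traverses form an $s$-$t_i$-path. By induction, the probability of visiting a given lane or station is the mass of $i$ there divided by $d_i$. The expected total load is therefore $h+\sum_j\bar A_j$. By (2) and Lemma 4 a), the expected total cost is at most $c(f)$.

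**Lemma 5.** *One can select for every commodity a possible outcome of its walk such that the total cost is at most $c(f)$ and every lane of level at least 1 is used by at most one commodity.*

*Proof.* We advance all walks together, in *steps*. A *block* is a subset of the lanes of one station. A commodity located in a block is regarded as being about to pick a uniformly random lane of that block.

Given the present locations, let $Z(S)$ be the expected number of commodities whose walk visits station $S$, counting past visits as well. We keep track of all numbers $Z(S)$ and of the conditional expected total cost.

If $S$ has level $\ell$ and type $J$, then initially
$$Z(S)\le(a_J+w_J)U_\ell=\sigma_JU_\ell-2w_JU_\ell\le\sigma_JU_\ell-256(\ell+1)^4,\tag{3}$$
because $w_J\ge2^{-\ell-1}$. Recall that $S$ has $\sigma_JU_\ell$ lanes.

In the first step, every commodity makes the first choice of its walk. Then, for $j=0,1,\dots$, we perform one *sorting step* followed by several *halving steps*. In the sorting step, every commodity at a group of level $j$ picks its station. In the first step and in the sorting steps, each commodity is a separate decision.

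Suppose that, after the sorting step, no station of level $j$ has more commodities than lanes. Add dummies until the two numbers agree, and let all lanes of the station form one block. A halving step treats every block with $n\ge2$ lanes, and hence $n$ occupants, as follows.

- If $n$ is even, divide the lanes into two blocks of size $n/2$ and pair up the occupants. Each pair is a decision with two equally likely outcomes, each of which sends one occupant to either block.
- If $n$ is odd, set one lane aside. A single decision with $n$ equally likely outcomes selects the occupant of this lane. The others occupy the block formed by the remaining $n-1$ lanes.

In both cases every occupant remains uniformly distributed over the original $n$ lanes. After at most $2\log(4U_j)\le20(j+1)$ halving steps, every block is a single lane with one occupant. The commodities then follow their lanes to the next group or to $s$.

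Within a step, different decisions concern different commodities, so their effects on $Z$ and on the expected cost add up. Each decision follows the law of the individual walks, so these effects have mean zero.

We claim that any outcome of any decision changes the vector $(Z(S))$, restricted to the stations of one level $\ell$, by at most 4 in $\ell_1$-norm. A walk visits at most one station of level $\ell$, so a single commodity accounts for a change of at most 2. This settles all decisions except those for odd blocks. There, the selected occupant accounts for at most 2. The distribution over lanes of each other occupant changes by $2/n$ in $\ell_1$-norm, so together they account for less than 2. This proves the claim.

Scale the coordinates of level $\ell$ by $(\ell+1)^{-2}$. Lemma 2 then applies to every step with $\Delta=8$. It selects outcomes that do not raise the expected cost and that change $Z(S)$ by at most $16(\ell+1)^2$ for every station $S$ of level $\ell$. The number of steps up to and including the sorting step of level $\ell$ is at most
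$$1+(\ell+1)+\sum_{j<\ell}20(j+1)\le10(\ell+1)^2 .$$
By then, $Z(S)$ has grown by at most $160(\ell+1)^4$, and it equals the number of commodities at $S$. By (3), this number does not exceed the number of lanes of $S$. This justifies the supposition above, by induction on the level. At the end, the expected cost is the actual cost. □

**Theorem 3.** *Let $G$ be acyclic and let all demands lie in $(\frac34,1]$. The paths from Lemma 5 form an unsplittable flow $y$ with $c(y)\le c(f)$ and $y(e)\le f(e)+O(1+\psi(f(e)))$ for all $e\in E$.*

*Proof.* Only the load remains to be bounded. At most two commodities cross an edge of $T$ in the first part of their walks. An edge lies in fewer than $4m_0U_0$ tails of level 0, and each of these is used by at most three commodities. These two parts of the load are therefore $O(1)$. By Lemma 5, the tails of a level $j\ge1$ carry load at most $\bar M_j$.

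Fix any integer $n\ge1$. Lemma 4 c) gives $\sum_{j\ge n}\bar M_j\le M_n$. Hence
$$y\le O(1)+\sum_{j<n}\bar M_j+M_n .$$
We have $1/a_I-1/\sigma_I\le3w_I/\sigma_I$. Also, an edge lies in fewer than $\sigma_Im_jU_j$ tails of level $j$ and type $I$. Therefore
$$M_n\le A_n+3\Phi_n,\qquad \bar M_j\le\bar A_j+3(j+1)m_jU_j=\bar A_j+O\big(2^j(j+1)^7\big).$$
By Lemma 4 b) and (2),
$$\sum_{j<n}\bar A_j+A_n\le f+\tfrac34+2^{n+2}.$$
By Lemma 4 d) and (2), $\Phi_n\le2^{1-n}(4f+3)+2n$. Altogether,
$$y(e)\le f(e)+O\big(2^nn^7+2^{-n}f(e)\big)\qquad\text{for all }e\in E\text{ and all }n\ge1.\tag{4}$$

The algorithm does not depend on $n$, so we may choose $n$ separately for each edge. Let $x=f(e)$ and $L=\log(2+x)$. If $\sqrt x<2L^4$, then $x$ is bounded by an absolute constant and we take $n=1$. Otherwise, choose $n$ with $2^n\le\sqrt x/L^4<2^{n+1}$. Then $1\le n\le L$, and both error terms in (4) are $O(\sqrt x\,L^4)$. □

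**Running times.** There are $O(\log k)$ levels, $O(k)$ pairs of a level and a type, and at most $4k$ lanes per level. Step 2 only adds and subtracts masses, and Step 5 divides them by one of the $O(k)$ integers $\sigma_JU_j$. Hence all masses have a common denominator of polynomial length. The conditional expectations in Lemma 5 are computed by dynamic programming over the levels, and Lemma 2 is called $O(\log^2k)$ times. The total running time is thus polynomial.

## 3. The general case

The parameter $q$ comes from a preprocessing step. It routes some commodities and shrinks the remaining flow by a constant factor on every edge, up to an additive constant.

**Lemma 6.** *Under the assumptions of Section 2, one can compute in polynomial time an unsplittable flow $y$ for a subset of the commodities and a flow $f'$ satisfying the remaining demands such that*
$$c(y+f')\le c(f),\qquad y+f'\le f+6,\qquad f'\le\tfrac{29}{32}f+\tfrac{15}2 .$$

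*Proof.* Apply Lemma 3 and let $r_i=d_i-\frac12\in(\frac14,\frac12]$. Then $P:=f^1-\sum_ir_iQ_i$ is a flow that delivers $\frac12$ to each commodity. Apply Lemma 1 with $K=8$ to the paths $Q_i$, and let $H_i$ and $R_i$ be the head and the tail of $Q_i$. We can write
$$f^1=\Big[\tfrac18\sum_iH_i\Big]+\Big[P+\tfrac18\sum_iQ_i\Big]+\sum_i(r_i-\tfrac14)H_i+\sum_i(r_i-\tfrac18)R_i ,\tag{5}$$
where all four terms are non-negative. We modify the two brackets.

The first bracket delivers one unit per group. Round it to an integral flow, which consists of one path $H_\Gamma$ from $s$ to the hub of each group $\Gamma$.

The second bracket delivers $\frac58$ to each commodity. We represent it in an extended graph as follows.

- The original edges carry $P+\frac18\sum_iH_i$.
- Commodity $i$ gets a new sink $t_i'$ and an edge $(t_i,t_i')$ of cost 0 that carries $\frac12$.
- Each group gets a new vertex, entered from its hub by an edge of cost 0 that carries 1.
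- Each $t_i'$ is also entered by a *private edge* of cost $c(R_i)$ that carries $\frac18$. This edge starts at the vertex of the group of $Q_i$, or at $s$ if $Q_i$ is ungrouped.

Round this flow to multiples of $\frac58$. The vertex of each group $\Gamma$ still receives at least $\frac58$, so the private edge of some member $i_\Gamma$ carries $\frac58$. Now move the flow on each private edge back to the corresponding tail. An edge of $G$ lies in at most seven tails, so the second bracket has grown by at most $\frac58+\frac72$.

Let $F$ be the flow (5) with both brackets modified. It satisfies all demands, and
$$c(F)\le c(f),\qquad F\le f+\tfrac12+1+\tfrac58+\tfrac72\le f+6 .$$
For $i=i_\Gamma$, the tail $R_i$ now has weight $\frac58+r_i-\frac18=d_i$, and the path $H_\Gamma$ has weight $1\ge d_i$. Hence
$$y:=\sum_\Gamma d_{i_\Gamma}(H_\Gamma+R_{i_\Gamma})\le F,$$
and $f':=F-y$ is a flow satisfying the remaining demands.

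Finally, $\sum_iH_i\ge\sum_iQ_i-7\ge f-8$. Thus $y\ge\frac34\big(\frac{f-8}8-1\big)=\frac3{32}f-\frac32$, which gives the last inequality. □

*Proof of Theorem 2.* Cancel flow on directed cycles and delete the edges without flow. This raises neither the cost nor the claimed bound, so we may assume that $G$ is acyclic.

Suppose first that all demands lie in $(\frac34,1]$. Apply Lemma 6 repeatedly, $8q$ times, to the commodities not yet routed. The routed load plus the remaining flow is then at most $f+48q$, and their total cost is at most $c(f)$. Since $(29/32)^8<\frac12$, the remaining flow is at most $2^{-q}f+80$. Apply Theorem 3 to it. By (1) we have $\psi(x+80)=O(1+\psi(x))$, so we obtain $c(y)\le c(f)$ and
$$y(e)\le f(e)+O\big(1+q+\psi(2^{-q}f(e))\big).\tag{6}$$

For arbitrary demands, let $\lambda_\ell=(4/3)^\ell$ and $\delta_\ell=d_{\max}/\lambda_\ell$ for $\ell\ge0$. Class $\ell$ consists of the commodities with demand in $(\frac34\delta_\ell,\delta_\ell]$. Use a path decomposition to write $f=\sum_\ell f_\ell$, where $f_\ell$ serves class $\ell$. Apply (6) to each non-empty class, measuring flow in units of $\delta_\ell$.

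The total cost is at most $c(f)$. Let $x=f(e)/(2^qd_{\max})$. Since $f_\ell\le f$, inequality (1) bounds the total error on $e$ by a constant times
$$\sum_{\ell\ge0}\delta_\ell\big(1+q+\psi(\lambda_\ell x)\big)\le4(1+q)\,d_{\max}+d_{\max}\,\psi(x)\sum_{\ell\ge0}\frac{(1+\log\lambda_\ell)^4}{\sqrt{\lambda_\ell}} .$$
The last series converges, which proves the bound. □

**Running times.** At most $k$ classes are non-empty. After scaling, the acyclic flow of a class is at most $k$ on every edge. Hence (6) for $q=\lceil\log k\rceil$ implies (6) for all larger $q$, and $O(\log k)$ applications of Lemma 6 suffice. The values of $f'$ in that lemma are integer combinations of $\frac18$ and the demands, so encoding lengths do not build up.

*Proof of Corollary 1.* For a), take $q=0$. For b), note that $\psi(x)\le C'(1+x)$ for an absolute constant $C'$. We may assume $CC'\ge1$, and we take $q=\lceil\log(CC'/\varepsilon)\rceil$. For c), cancel cycles first, so that $f\le\kappa\,d_{\max}$, and take $q=\lceil\log(2+\kappa)\rceil$. □

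**Extensions.** The sign of the costs was used only to cancel cycles. This gives a statement about convex combinations, of the kind studied by Martens, Salazar, and Skutella [11].

**Corollary 2.** *For every $q\ge0$, a flow $f$ in an acyclic graph that satisfies all demands is a convex combination of unsplittable flows, each of which obeys the load bound of Theorem 2.*

*Proof.* Otherwise, some rational cost vector would make $f$ strictly cheaper than each of these finitely many unsplittable flows. This contradicts the proof above. □

## 4. Minimizing congestion with bounded cost

Suppose that the edges have capacities $u_e$ with minimum $u_{\min}$, and that a budget $B$ is given which admits some flow satisfying all demands. Let $\alpha^*$ be the least $\alpha\ge1$ for which an unsplittable flow of cost at most $B$ satisfies $y\le\alpha u$.

**Theorem 4.** *Let $d_{\max}\le u_{\min}$. Each of the following guarantees can be achieved in polynomial time by an unsplittable flow of cost at most $B$.*

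*a) Every edge $e$ satisfies $y(e)\le\big(1+O(\sqrt{\eta_e}\,\log^4(2+1/\eta_e))\big)\alpha^*u_e$, where $\eta_e=d_{\max}/u_e$.*

*b) If $d_{\max}\le\eta\,u_{\min}$ with $0<\eta\le\frac12$, then $y\le\big(1+O(\eta\log\frac1\eta)\big)\alpha^*u$.*

*Proof.* As in [13], use linear programming to find the least $\alpha\ge1$ for which a flow $f\le\alpha u$ of cost at most $B$ satisfies all demands. Then $\alpha\le\alpha^*$.

For a), apply Theorem 2 with $q=0$. With $z=\alpha/\eta_e\ge1$, it gives
$$\frac{y(e)}{\alpha u_e}\le1+\frac{C(1+\psi(z))}z\le1+\frac{2C\psi(z)}z .$$
By (1), $\psi(z)/z=O(\eta_e\,\psi(1/\eta_e))$, which is the claimed error.

For b), apply Corollary 1 b) with $\varepsilon=\eta$. □

For comparison, in case b) the method of [13] gives the ratio $1+O(\sqrt\eta)$, and the cost-preserving result of [9] gives $1+O(\eta\log k)$.

## 5. Further remarks

We do not reach the additive error $O(d_{\max})$ at no greater cost, and that question remains open. A natural intermediate goal is to replace $\psi(x)$ by $\log(2+x)$ for $q=0$. The square root in our bound arises in (4): each type can cause a rounding error of one lane, whereas the inaccuracy within a type is proportional to its width.

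We have not optimized the constant $C$ or the power of the logarithm. On edges where $f(e)$ is a small multiple of $d_{\max}$, the bound $2f(e)+d_{\max}$ of [13] is better than ours. In particular, we do not improve the worst-case ratio 3 under the sole assumption $d_{\max}\le u_{\min}$.

Finally, our bounds are one-sided, since thinning may remove many lanes from an edge with moderate flow. We do not know whether, in acyclic graphs, the same error can be guaranteed from below at the same time.

## References

1. Ahuja, R.K., Magnanti, T.L., Orlin, J.B. (1993): Network Flows: Theory, Algorithms, and Applications. Prentice Hall
2. Beck, J., Fiala, T. (1981): "Integer-making" theorems. Discrete Applied Mathematics **3**, 1–8
3. Bérczi, K., Liu, S., Reis, V., Tarnawski, J. (2026): Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983
4. Dinitz, Y., Garg, N., Goemans, M.X. (1999): On the single-source unsplittable flow problem. Combinatorica **19**, 17–41
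5. Ge, J., Xie, N., Li, L., Li, J. (2026): Goemans's unsplittable-flow conjecture: the anatomy of AI-assisted counterexample discovery. arXiv:2611.23244
6. Karp, R.M., Leighton, F.T., Rivest, R.L., Thompson, C.D., Vazirani, U.V., Vazirani, V.V. (1987): Global wire routing in two-dimensional arrays. Algorithmica **2**, 113–129
7. Kleinberg, J.M. (1996): Single-source unsplittable flow. Proceedings of FOCS, 68–77
8. Kolliopoulos, S.G., Stein, C. (2002): Approximation algorithms for single-source unsplittable flow. SIAM Journal on Computing **31**, 919–946
9. Kumar, N., Swamy, C. (2026): Single-source minimum-cost unsplittable flow in general directed graphs. arXiv:2612.31717
10. Majthoub Almoghrabi, M., Skutella, M., Warode, P. (2025): Integer and unsplittable multiflows in series-parallel digraphs. Proceedings of IPCO
11. Martens, M., Salazar, F., Skutella, M. (2007): Convex combinations of single source unsplittable flows. Proceedings of ESA
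12. Morell, S., Skutella, M. (2022): Single source unsplittable flows with arc-wise lower and upper bounds. Mathematical Programming **192**, 477–496
13. Skutella, M. (2002): Approximating the single source unsplittable min-cost flow problem. Mathematical Programming **91**, 493–514
14. Swamy, C., Traub, V., Vargas Koch, L., Zenklusen, R. (2025): Unsplittable cost flows from unweighted error-bounded variants. arXiv:2510.21287
15. Traub, V., Vargas Koch, L., Zenklusen, R. (2024): Single-source unsplittable flows in planar graphs. Proceedings of SODA; arXiv:2308.02651
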